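# OPTIMAL LAWS OF THE ITERATED LOGARITHM FOR DENSITY ESTIMATORS AT SEVERAL POINTS

Claude

*Autonomous unpublished manuscript*

Consider the densities on $\mathbb R^d$ that lie in a Hölder ball of known order $\beta$ and known radius and are positive at $N$ fixed points. We characterize the compact sets that can be, for all these densities, the almost sure limit set of the errors of an estimator at the $N$ points, normalized at the rate $(n^{-1}\log\log n)^{\beta/(2\beta+d)}$. Each such set contains a translate of the unit ball of $\ell^p$, where $p=2+d/\beta$. A single estimator keeps the limit set within $2^{1-2/p}$ times this ball for every $N$, and no smaller factor works for all $N$. For the $\ell^q$ norm with $2<q<\infty$, every linear estimator loses a power of $N$.

## 1. Introduction and statement of results

Let $X_1,X_2,\dots$ be independent random vectors with density $f$ on $\mathbb R^d$, and let $x_1,\dots,x_N$ be fixed distinct points. Write $\log_2n=\log\log\max(n,16)$, and let
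$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)$$
be the kernel estimator with bandwidth $h=h(n)$. Hall (1981) proved a law of the iterated logarithm for $f_n$ at one point of the line. At several points the following holds.

**THEOREM A** [Deheuvels and Mason (1994), Remark 3.4]. *Let $K$ have compact support, bounded variation and integral one. Let $h\downarrow0$, $nh^d\uparrow\infty$ and $nh^d/\log_2n\to\infty$. If $f$ is positive and twice continuously differentiable near each $x_j$, then the limit set of*
$$\Big(\Big\{\frac{nh^d}{2f(x_j)\,(\int K^2)\log_2n}\Big\}^{1/2}\big(f_n(x_j)-Ef_n(x_j)\big)\Big)_{1\le j\le N}$$
*is almost surely the Euclidean unit ball.*

The limit set is a ball rather than a cube because, in Theorem 1.2 of that paper, the limit functions $\phi_j$ of the $N$ local empirical processes obey a single constraint, $\sum_j\int\phi_j^2\le1$. The bias obeys no such joint constraint. We ask how small the limit set of the full error can be made when all estimators are allowed.

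Fix $\beta>0$ and $L>0$, and write $\beta=m+\gamma$ with $m$ an integer and $0<\gamma\le1$. For $g\in C^m(\mathbb R^d)$, set
$$[g]=\max_{|\alpha|=m}\sup_{u\ne v}\frac{|D^\alpha g(u)-D^\alpha g(v)|}{|u-v|^\gamma},\qquad \mathbb H=\{g:[g]\le1\}.$$
Let $\Sigma$ be the set of densities with $[f]\le L$ and $f(x_j)>0$ for all $j$. With the $L^1$ metric it is a Baire space. A property holds for *generic* $f$ if it holds on a dense $G_\delta$ subset of $\Sigma$.

Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$, which may take the value $\infty$. Put
$$p=2+\frac d\beta,\qquad A=\sup\{g(0):g\in\mathbb H,\ \|g\|\le1\},$$
$$h_n(v)=\Big(\frac{2v\log_2n}{L^2n}\Big)^{1/(2\beta+d)},\qquad \psi_n(v)=ALh_n(v)^\beta=A\Big(\frac{2L^{p-2}v\log_2n}{n}\Big)^{1/p}.$$
An *estimator* is a sequence of Borel functions $T_n=T_n(X_1,\dots,X_n)\in\mathbb R^N$. Its normalized error is
$$\Delta_n=\Big(\frac{f(x_j)-T_{n,j}}{\psi_n(f(x_j))}\Big)_{1\le j\le N}.\tag{1.1}$$

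For locally square integrable $y=(y_1,\dots,y_N)$, define
$$\mathbb F(y)=\Big\{A^{-1}\big(g_1(0),\dots,g_N(0)\big):\ g_j\in\mathbb H,\ \sum_{j=1}^N\|g_j-y_j\|^2\le1\Big\}.\tag{1.2}$$
These are the values compatible with an observation $y$ whose noise satisfies the constraint of Deheuvels and Mason. We call a compact set $S\subset\mathbb R^N$ a *cover* if every $\mathbb F(y)$ lies in a translate of $S$. Our first result identifies the covers with the possible limit sets.

**THEOREM 1.1.** (i) *For every cover $S$ there is an estimator such that, for every $f\in\Sigma$, the sequence $\{\Delta_n\}$ is almost surely relatively compact with limit set $S$.*

(ii) *For any estimator and for generic $f\in\Sigma$, almost surely either $\{\Delta_n\}$ is unbounded or its limit set is a cover.*

Our second result is a sharp law that does not depend on the number of points. Let $|\cdot|_q$ and $B_q$ denote the $\ell^q$ norm on $\mathbb R^N$ and its closed unit ball.

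**THEOREM 1.2.** (i) *There are estimators $\hat f_n(x)$, $x\in\mathbb R^d$, constructed from $\beta$, $L$ and $d$ alone, with the following property. For every $N$, all distinct $x_1,\dots,x_N$ and every $f\in\Sigma$, the choice $T_{n,j}=\hat f_n(x_j)$ gives*
$$\limsup_{n\to\infty}\sum_{j=1}^N|\Delta_{n,j}|^p\le2^{d/\beta}\quad\text{a.s.}\tag{1.3}$$

(ii) *Let $N\ge2$. For any estimator and for generic $f\in\Sigma$, almost surely*
$$\limsup_{n\to\infty}\sum_{j=1}^N|\Delta_{n,j}|^p\ge2^{d/\beta}\,\frac N{N-1}\Big(1+(N-1)^{-1/(p-1)}\Big)^{1-p},\tag{1.4}$$
*and, if $\{\Delta_n\}$ is bounded, its limit set contains a translate of $B_p$.*

The right side of (1.4) tends to $2^{d/\beta}$ as $N\to\infty$, so the constant in (1.3) cannot be lowered. By the last assertion, no bound independent of $N$ holds with an exponent smaller than $p$.

When $\beta\le1$, the inequality $|g(u)|\ge(g(0)-|u|^\beta)_+$ identifies the extremal function for $A$. For $d=\beta=1$ it gives $A^3=3/2$. Thus, for $L$-Lipschitz densities on the line, (1.3) reads
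$$\limsup_{n\to\infty}\frac n{\log_2n}\sum_{j=1}^N\frac{|\hat f_n(x_j)-f(x_j)|^3}{f(x_j)}\le6L\quad\text{a.s.},$$
and no estimator achieves a constant smaller than $6$ for all $N$.

Section 3 contains three further results.

- For $N\ge2$ there is no smallest limit set.
- The best almost sure bound on $\limsup|\Delta_n|_q$ over $\Sigma$ is exactly $N^{1/q-1/p}$ for $1\le q\le2+d/(2\beta)$. The formula fails for large $N$ beyond this threshold, and there we find the exact asymptotics in $N$.
- For $2<q<\infty$, every linear estimator, including that of Theorem A, misses the best bound by a power of $N$.

Einmahl and Mason (1997) and Arcones (1997) extended the local law of the iterated logarithm to classes of functions and to triangular arrays. Their results concern given statistics. Iterated logarithm lower bounds for arbitrary procedures go back to Farrell (1964). Kirichenko and Grünwald (2020) and Duchi and Haque (2024) proved such bounds, up to constants, for a regular real parameter. Our proof of Theorem 1.1(ii) uses the scheme of Duchi and Haque: one unknown symbol is placed at each scale, and the conditional testing errors are summed.

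The constant $A$ and the link with optimal recovery come from Korostelev (1993), Donoho (1994a, b) and Korostelev and Nussbaum (1999). Sets such as (1.2) are standard in that theory [Micchelli and Rivlin (1977)]. Puhalskii and Spokoiny (1998) reduce large deviation minimax problems to deterministic ones in great generality. In these statistical results the least favorable function varies with $n$, and such bounds need not hold at a fixed function [Brown, Low and Zhao (1997)]. The inefficiency of linear rules for $\ell^q$ loss is known in other problems [Donoho and Johnstone (1994)].

For $N=1$, the covers are the compact sets containing an interval of length two, and only the familiar constant $A$ appears. Our subject is the geometry that the joint constraint produces when $N\ge2$.

## 2. Limit sets of arbitrary estimators

### 2.1. Notation and preliminary facts

We write $|\cdot|$ for the Euclidean norm and $S^\delta$ for the closed $\delta$-neighborhood of $S$. For a vector of functions, $\|g\|^2=\sum_j\|g_j\|^2$. The letter $C$ denotes constants that may change. All polynomials have degree at most $m$. If $P_g$ is the Taylor polynomial of $g$ at $0$, then
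$$|D^\alpha(g-P_g)(u)|\le C[g]\,|u|^{\beta-|\alpha|},\qquad|\alpha|\le m.\tag{2.1}$$

Partition $\mathbb R^d$ into unit cubes, take the real trigonometric orthonormal basis on each, and enumerate all these functions as $e_1,e_2,\dots$. Set $\Pi_sg=(\int ge_i)_{i\le s}$, componentwise for vectors. Then $|\Pi_sg|\uparrow\|g\|$ for every locally square integrable $g$.

**FACT 1.** *There is an $s_0$ such that every sequence in $\mathbb H$ on which $\Pi_{s_0}$ is bounded has a subsequence converging locally uniformly to an element of $\mathbb H$.*

PROOF. Choose $s_0$ so that $\Pi_{s_0}$ is injective on polynomials. By (2.1), the Taylor polynomials of the sequence have bounded coefficients. Now apply the Arzelà–Ascoli theorem to the derivatives of order at most $m$. □

By Fact 1 and Fatou's lemma, $A$ is finite and attained, and each of the convex sets $\mathbb F(y)$ is compact. The dilations $g\mapsto t^\beta g(\cdot/t)$ preserve $\mathbb H$. Hence
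$$|g(0)|\le A\|g\|^{2/p},\qquad g\in\mathbb H,\tag{2.2}$$
and for each $t\ge0$ there is a $\Phi_t\in\mathbb H$ with $\|\Phi_t\|=t$ and $\Phi_t(0)=At^{2/p}$. Since $\mathbb H$ is convex and symmetric, it follows that
$$\mathbb F(0)=B_p,\qquad\mathbb F(y)-\mathbb F(y)\subseteq2B_p.\tag{2.3}$$

**FACT 2.** *The space $\Sigma$ is a Baire space. For any estimator, any closed $S$ and any $l$, the function $f\mapsto P_f(\Delta_n\notin S\text{ for some }n\ge l)$ is lower semicontinuous on $\Sigma$.*

PROOF. By Fact 1, the densities with $[f]\le L$ form a closed subset of $L^1$, on which $L^1$ convergence implies pointwise convergence. The set $\Sigma$ is open in this complete space.

For the second assertion it suffices to treat a finite range of $n$. If $f_i\to f$ in $\Sigma$, the laws of the finite sample converge in total variation, and the vectors (1.1) converge for each value of the sample. The complement of $S$ is open, so Fatou's lemma applies. □

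We use two classical results.

**FACT 3** [Kakutani (1948)]. *Suppose that, for each $i$, the densities $f_i$ and $\tilde f_i$ have the same zero set, and that $\sum_i\|f_i^{1/2}-\tilde f_i^{1/2}\|^2<\infty$. Then the two product measures are equivalent.*

**FACT 4** (Lévy's Borel–Cantelli lemma). *If the events $D_k$ are adapted to a filtration $\{\mathcal F_k\}$ and $\sum_kP(D_k\mid\mathcal F_{k-1})=\infty$ a.s., then almost surely infinitely many $D_k$ occur.*

**LEMMA 2.1.** *Given $0<\kappa<1$ and $\varepsilon>0$, there are $\eta>0$ and $k_1$ with the following property. Let $k\ge k_1$, and let the densities $f_0,f_1$ satisfy*
$$|f_1-f_0|\le\eta f_0,\qquad\ell\int(f_1-f_0)^2/f_0\le2\kappa\log k.$$
*Then $P_{f_1}(D)\ge k^{-1}\{P_{f_0}(D)-\varepsilon\}$ for every event $D$ determined by $\ell$ observations.*

PROOF. Choose $\eta\le1/2$ with $(1+2\eta)\kappa<1$. Put $z=f_1/f_0-1$ and $\Lambda=-\sum_{i\le\ell}\log(1+z(X_i))$. We have $\int zf_0=0$, and
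$$-\log(1+z)\le-z+(\tfrac12+\eta)z^2,\qquad\log^2(1+z)\le4z^2.$$
Under $f_0$, therefore, $\Lambda$ has mean at most $(1+2\eta)\kappa\log k$ and variance at most $8\log k$. Chebyshev's inequality gives $P_{f_0}(\Lambda>\log k)\le\varepsilon$ for large $k$. Finally, $P_{f_1}(D)\ge k^{-1}P_{f_0}(D,\ \Lambda\le\log k)$. □

### 2.2. Perturbations of a Hölder density

To obtain exact constants, we must superpose perturbations at infinitely many scales with almost no increase in the seminorm.

**LEMMA 2.2.** (i) *Let $\varphi:\mathbb R\to[0,1]$ be smooth, zero near $-\infty$ and constant near $+\infty$. For $0<\eta\le1$, let $\chi(u)=\varphi(\eta\log|u|)$. Then $[\chi(g-P_g)]\le(1+C\eta)[g]$, where $C$ does not depend on $g$ or $\eta$.*

(ii) *Suppose that $g$ is a polynomial on a ball of radius $R$, and that $w$ vanishes outside the concentric ball of radius $r<R$. Then*
$$[g+w]\le\max([g],[w])+[w]\big(r/(R-r)\big)^\gamma.$$

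PROOF. (i) Let $[g]=1$, $|\alpha|=m$ and $W=D^\alpha(g-P_g)$. Write $D^\alpha\{\chi(g-P_g)\}=\chi W+Z$. Since $|D^\nu\chi(u)|\le C\eta|u|^{-|\nu|}$ for $1\le|\nu|\le m+1$, Leibniz's rule and (2.1) give
$$|Z(u)|\le C\eta|u|^\gamma,\qquad|\nabla Z(u)|\le C\eta|u|^{\gamma-1}.$$
Let $0<|v|\le|u|$. Using the first bound if $|u-v|\ge|u|/2$, and the second otherwise, we get $|Z(u)-Z(v)|\le C\eta|u-v|^\gamma$. Also,
$$|\chi(u)W(u)-\chi(v)W(v)|\le|u-v|^\gamma+C\eta|v|^\gamma\log\big(1+|u-v|/|v|\big).$$
The assertion follows from $\log(1+t)\le t^\gamma/\gamma$.

(ii) Consider an increment of $D^\alpha(g+w)$ between two points. If both lie in the large ball, only $w$ contributes. If both lie outside the small ball, only $g$ contributes. Otherwise they are at least $R-r$ apart, and the increment of $D^\alpha w$ is at most $[w]r^\gamma$. □

An *atom* is a function with finite seminorm, compact support and integral zero that agrees with a polynomial near $0$. A density $f\in\Sigma$ is *flat* if $[f]<L$ and $f$ agrees with a polynomial near each $x_j$.

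**LEMMA 2.3.** (i) *Flat densities are dense in $\Sigma$.*

(ii) *Let $a^1,\dots,a^M\in\mathbb F(y)$ and $\delta>0$. There are $N$-vectors of atoms $G^0,\dots,G^M$, with $[G^i_j]<1$ for all $i$ and $j$, such that*
$$\|G^i-G^0\|<1,\qquad|A^{-1}G^i(0)-a^i|\le\delta,\qquad1\le i\le M.$$

PROOF. (i) Replacing $f$ by $t^df(t\,\cdot)$, with $t<1$ close to $1$, we may assume that $[f]<L$. Take the origin at $x_j$ and replace $f$ by $P_f+\chi(f-P_f)$, where $\varphi=1$ on $[-1,\infty)$. The change is uniformly small and confined to a small ball on which $f$ is bounded away from zero. Do this for each $j$ and divide by the integral. By Lemma 2.2(i), the result is flat when $\eta$ is small.

(ii) Let $g^i\in\mathbb H^N$ represent $a^i$ in (1.2). Let $g^0$ be the point of the convex hull of $g^1,\dots,g^M$ nearest to $y$ in the affine Hilbert space $y+(L^2)^N$. Then $g^0\in\mathbb H^N$ and $\|g^i-g^0\|\le1$.

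Take $\varphi$ with compact support and equal to $1$ on $[-1,1]$. Let $\bar\chi$ equal $1$ on the unit ball and $\chi$ elsewhere. Consider the linear map
$$g\mapsto\tilde g=\bar\chi P_g+\chi(g-P_g).$$
The function $\tilde g$ has compact support and equals $P_g$ near $0$. As $\eta\to0$, the derivatives of $\bar\chi P_g$ of order $m$ stay uniformly bounded, and those of order $m+1$ are uniformly $O(\eta)$. Hence $[\bar\chi P_g]=O(\eta^\gamma)$, and $\limsup[\tilde g]\le[g]$ by Lemma 2.2(i). If moreover $g\in L^2$, then $\tilde g\to g$ in $L^2$ by dominated convergence. In particular, $\|\tilde g^i-\tilde g^0\|\to\|g^i-g^0\|$.

Next subtract $(\int\tilde g^i_j)R^{-d}\rho(\cdot/R)$ from $\tilde g^i_j$, where $\rho$ is a smooth, compactly supported density vanishing near $0$. The result is an atom. Both the seminorm and the $L^2$ norm of the correction tend to zero as $R\to\infty$. Finally, multiply all the atoms by $1-\delta'$. It suffices to choose $\delta'$ small, then $\eta$ small, then $R$ large. □

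Fix an integer $J>(2\beta+d)/\gamma$ and set $n_k=(k!)^J$, so that $\log_2n_k\sim\log k$. Given a flat density $f_*$, put $v_j=f_*(x_j)$ and $h_{k,j}=h_{n_k}(v_j)$. For a vector of atoms $G$, let
$$b_k^G(x)=L\sum_{j=1}^Nh_{k,j}^\beta\,G_j\Big(\frac{x-x_j}{h_{k,j}}\Big).$$
This function has integral zero. For large $k$ its $N$ terms have disjoint supports, and
$$b_k^G(x_j)=\psi_{n_k}(v_j)\frac{G_j(0)}A,\qquad n_k\int\frac{(b_k^G)^2}{f_*}=\big(2\|G\|^2+o(1)\big)\log k.\tag{2.4}$$

**LEMMA 2.4.** *Let $G^0,\dots,G^M$ be vectors of atoms with all $[G_j^i]<1$, and write $b_k^i=b_k^{G^i}$. For a sequence $\omega=(\omega_k)_{k\ge k_0}$ in $\{0,\dots,M\}$, set*
$$f_{\omega,k}=f_*+\sum_{l=k_0}^kb_l^{\omega_l},\qquad k_0-1\le k\le\infty.$$
*Given $\eta>0$, for all large $k_0$ these functions all belong to $\Sigma$ and satisfy $|f_{\omega,k}-f_*|\le\eta f_*$.*

PROOF. The perturbations are uniformly $O(\max_jh_{k_0,j}^\beta)$. They are supported in balls of radius $O(h_{k_0,j})$ about the $x_j$, where $f_*$ is bounded away from zero. This proves the last assertion and shows that the functions are densities.

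The atoms vanish outside one fixed ball and are polynomials on another. Adding the terms one at a time and using Lemma 2.2(ii), we obtain, for finite $k$,
$$[f_{\omega,k}]\le\max\big([f_*],L\max_{i,j}[G^i_j]\big)+C\sum_j\Big\{h_{k_0,j}^\gamma+\sum_{l\ge k_0}\Big(\frac{h_{l+1,j}}{h_{l,j}}\Big)^\gamma\Big\}.$$
The terms of the inner series are $O(l^{-J\gamma/(2\beta+d)})$, so the bound is less than $L$ for large $k_0$. The case $k=\infty$ follows from Fact 1. □

### 2.3. Local empirical coefficients

The estimators will be updated at the times $\nu_k=\lfloor\exp(k/\log k)\rfloor$, and need only be defined for large $k$. Note that $\nu_{k+1}/\nu_k\to1$, while $\nu_k$ grows faster than any power of $k$. Choose integers $s=s_k\to\infty$ so slowly that $s\le(\log k)^{1/4}$ and that $e_1,\dots,e_s$ are bounded by $k$ and supported in $\{|u|\le k\}$.

Let $r_k=\lfloor\nu_k^{1/2}\rfloor$, and let $I_k(x)$ be the cube with center $x$ and volume $r_k^{-1/2}$. Define
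$$\hat v_k(x)=k^{-2}+r_k^{-1/2}\#\{i\le r_k:X_i\in I_k(x)\},\qquad\hat h=h_{\nu_k}(\hat v_k(x)),$$
$$Y_k(x)=\Big(\frac1{(\nu_k-r_k)L\hat h^{\beta+d}}\sum_{r_k<l\le\nu_k}e_i\Big(\frac{X_l-x}{\hat h}\Big)\Big)_{i\le s},\qquad g_{k,x}(u)=\frac{f(x+\hat hu)}{L\hat h^\beta}.$$
Then $g_{k,x}\in\mathbb H$. The conditional mean of $Y_k(x)$ given $X_1,\dots,X_{r_k}$ is $\Pi_sg_{k,x}$, and
$$f(x)=\psi_{\nu_k}(\hat v_k(x))\,g_{k,x}(0)/A.\tag{2.5}$$
Round $Y_k(x)$ to a point $z_k(x)$ of the lattice $s^{-2}\mathbb Z^s$, with error at most $1/s$. Every function of $z_k(x)$ is then measurable.

**LEMMA 2.5.** *For every $f\in\Sigma$, almost surely for all large $k$,*
$$\Big(\sum_{j=1}^N|z_k(x_j)-\Pi_sg_{k,x_j}|^2\Big)^{1/2}\le1+\frac{2N}s,\qquad\max_j|\hat v_k(x_j)-f(x_j)|\le\frac1k.$$

PROOF. The density $f$ is locally Hölder of order $\min(\beta,1)$. Hence the bias and variance of $\hat v_k(x_j)-k^{-2}$ decrease faster than any power of $k$. By Chebyshev's inequality, the probabilities that the second inequality fails are summable.

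Condition on values of $X_1,\dots,X_{r_k}$ for which it holds, and let $Z=(Y_k(x_j)-\Pi_sg_{k,x_j})_j\in\mathbb R^{Ns}$. For a unit vector $c$, the variable $c\cdot Z$ is a sum of independent centered terms, each of size $O(k^{-2})$. For large $k$, the windows about different $x_j$ are disjoint, and $f=(1+O(1/k))\hat v_k(x_j)$ on the $j$th window. By orthonormality of the $e_i$, the variance of $c\cdot Z$ is therefore at most $(1+O(1/k))/(2\log_2\nu_k)$. Bernstein's inequality gives, uniformly in $c$ and for large $k$,
$$P\Big(c\cdot Z>1+\frac1{2s}\Big)\le\exp\Big\{-\Big(1+\frac1{2s}\Big)^2\big(1-O(1/k)\big)\log_2\nu_k\Big\}\le(\log\nu_k)^{-1-1/s}.$$

The unit sphere has a $1/(4s)$-net with at most $(9s)^{Ns}$ points. If $|Z|>1+1/s$, then $c\cdot Z>1+1/(2s)$ for one of them. Thus, for large $k$,
$$P(|Z|>1+1/s)\le(9s)^{Ns}(\log\nu_k)^{-1-1/s}\le k^{-1}\exp\{-\tfrac12(\log k)^{3/4}\}.$$
This is summable. Rounding adds at most $\sqrt N/s$, and the Borel–Cantelli lemma finishes the proof. □

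For $z\in\mathbb R^{Ns}$, call $g\in\mathbb H^N$ *feasible* if $|\Pi_sg-z|\le1+2N/s$. Let $\mathbb F_s(z)$ be the set of vectors $g(0)/A$ with $g$ feasible.

**LEMMA 2.6.** *Let $S$ be a cover. There are $\delta_s\to0$ such that, for all large $s$, every $\mathbb F_s(z)$ lies in a translate of $S^{\delta_s}$.*

PROOF. Suppose not. Then there are $\delta>0$ and, along a sequence $s\to\infty$, points $z^s$ such that $\mathbb F_s(z^s)$ lies in no translate of $S^\delta$. Choose $g^s$ feasible for $z^s$. Subtracting $\Pi_sP$ from $z^s$, for a vector of polynomials $P$, only translates $\mathbb F_s(z^s)$. We may thus assume that the Taylor polynomials of $g^s$ vanish.

Write $z^s=\Pi_s(g^s+w^s)$ with $\|w^s\|\le1+2N/s$. Along a subsequence, $g^s\to g$ locally uniformly and $w^s\to w$ weakly in $(L^2)^N$. Put $y=g+w$. Each fixed coordinate of $z^s$ then converges to the corresponding coefficient of $y$.

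Choose $\tau$ with $\mathbb F(y)\subseteq\tau+S$, and choose $G^s$ feasible for $z^s$ with $G^s(0)/A\notin\tau+S^\delta$. By Fact 1, a subsequence of $G^s$ converges locally uniformly to some $G\in\mathbb H^N$. Feasibility gives $|\Pi_l(G-y)|\le1$ for every $l$, so $\|G-y\|\le1$. Hence $G(0)/A\in\tau+S$, a contradiction. □

### 2.4. Proofs of the main theorems

PROOF OF THEOREM 1.1(i). For each lattice point $z$, choose $\tau_s(z)$ with $\mathbb F_s(z)\subseteq\tau_s(z)+S^{\delta_s}$. For $\nu_k\le n<\nu_{k+1}$, set
$$T_{n,j}=\psi_{\nu_k}(\hat v_k(x_j))\,\tau_{s,j}\big(z_k(x_1),\dots,z_k(x_N)\big).$$
By Lemma 2.5, almost surely $(g_{k,x_j})_j$ is eventually feasible and $\psi_{\nu_k}(\hat v_k(x_j))/\psi_n(f(x_j))\to1$. By (2.5), the distance from $\Delta_n$ to $S$ tends to zero almost surely.

To make every point of $S$ a limit point, we change the estimator along an increasing sequence $n(l)$ with $\log_2n(l)\ge l^p$. Let $\tilde f_n$ be a kernel estimator with bandwidth $n^{-1/(2\beta+d)}$. Take its kernel to be bounded and compactly supported, with integral one and vanishing moments of orders $1,\dots,m$. Its mean squared error at $x_j$ is $O(n^{-2/p})$. Therefore
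$$\sum_lE\Big(\frac{\tilde f_{n(l)}(x_j)-f(x_j)}{\psi_{n(l)}(f(x_j))}\Big)^2\le C\sum_ll^{-2}<\infty.$$
Choose a sequence $a^l\in S$ with limit set $S$, and redefine
$$T_{n(l),j}=\tilde f_{n(l)}(x_j)-a^l_j\,\psi_{n(l)}\big(|\tilde f_{n(l)}(x_j)|\big).$$
Then $\Delta_{n(l)}-a^l\to0$ almost surely. □

PROOF OF THEOREM 1.1(ii). Let $S$ be a nonempty compact set that is not a cover, and put
$$\Sigma_S=\{f\in\Sigma:P_f(\Delta_n\notin S\text{ i.o.})=1\}.$$
This is the intersection over $l$ of the sets $\{f:P_f(\Delta_n\notin S\text{ for some }n\ge l)>1-1/l\}$, so it is a $G_\delta$ by Fact 2. The first three steps show that it is dense.

*Step 1.* For some $y$, the compact sets $a-S^\delta$, with $a\in\mathbb F(y)$ and $\delta>0$, have empty intersection. So does a finite subfamily. Hence there are $\delta>0$ and $a^1,\dots,a^M\in\mathbb F(y)$ such that
$$\text{no translate of }S^{2\delta}\text{ contains }\{a^1,\dots,a^M\}.\tag{2.6}$$
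Take $G^0,\dots,G^M$ from Lemma 2.3(ii). No translate of $S^\delta$ contains all the points $G^i(0)/A$, $1\le i\le M$. Fix a flat density $f_*$, and form the densities of Lemma 2.4 with $k_0$ large.

*Step 2.* Define a probability $Q$ as follows. The $\omega_k$ are independent and uniform on $\{1,\dots,M\}$. Given $\omega$, the observations are independent. Those with index at most $n_{k_0-1}$ have density $f_*$, and those with index in $(n_{k-1},n_k]$ have density $f_{\omega,k}$. Let $\mathcal F_k$ be generated by $\omega_{k_0},\dots,\omega_k$ and $X_1,\dots,X_{n_k}$. Put
$$V_k^i=\Big(\frac{f_{\omega,k-1}(x_j)+b_k^i(x_j)-T_{n_k,j}}{\psi_{n_k}(v_j)}\Big)_{j},\qquad D_k^i=\{V_k^i\notin S^\delta\}.$$
By (2.4), $V_k^i-G^i(0)/A$ does not depend on $i$. So at least one of $D_k^1,\dots,D_k^M$ occurs, whatever the sample.

Condition on $\mathcal F_{k-1}$. If the $k$th block is drawn from $f_{\omega,k-1}+b_k^0$, some $D_k^i$ has probability at least $1/M$. Fix $\kappa$ with $\max_i\|G^i-G^0\|^2<\kappa<1$. By (2.4) and Lemma 2.4, once $k_0$ is large, Lemma 2.1 applies for every $k\ge k_0$ with
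$$f_0=f_{\omega,k-1}+b_k^0,\quad f_1=f_{\omega,k-1}+b_k^i,\quad\ell=n_k-n_{k-1},\quad\varepsilon=1/(2M).$$
Since $\omega_k=i$ with conditional probability $1/M$, we get
$$Q\big(D_k^{\omega_k}\mid\mathcal F_{k-1}\big)\ge\frac1{2M^2k}.$$
By Fact 4 and Fubini's theorem, there is an $\omega$ such that $D_k^{\omega_k}$ occurs infinitely often, almost surely under the conditional law $Q_\omega$.

*Step 3.* Let $f=f_{\omega,\infty}$ for this $\omega$. We have
$$\|f^{1/2}-f_{\omega,k}^{1/2}\|^2\le C\Big(\sum_{l>k}\|b_l^{\omega_l}\|\Big)^2\le\frac{C\log k}{n_{k+1}},$$
and $\sum_k(n_k/n_{k+1})\log k<\infty$. By Fact 3, $Q_\omega$ and $P_f$ are equivalent. Thus $V_k^{\omega_k}\notin S^\delta$ infinitely often, $P_f$-almost surely.

The perturbations with $l>k$ contribute $o(\psi_{n_k}(v_j))$ at $x_j$, so
$$V^{\omega_k}_{k,j}=\big(f(x_j)/v_j\big)^{1/p}\Delta_{n_k,j}+o(1).$$
If $k_0$ was chosen large enough, multiplication by the factors $(f(x_j)/v_j)^{1/p}$ moves each point of $S$ by at most $\delta/2$, whatever $\omega$. For large $k$, then, $\Delta_{n_k}\in S$ implies $V_k^{\omega_k}\in S^\delta$. Hence $f\in\Sigma_S$. As $k_0\to\infty$, $f$ tends to $f_*$ in $L^1$. By Lemma 2.3(i), $\Sigma_S$ is dense.

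*Step 4.* Consider the finite unions $S$ of closed balls with rational centers and radii that are not covers. The intersection of the corresponding sets $\Sigma_S$ is a dense $G_\delta$. For $f$ in this intersection, almost surely $\Delta_n$ lies outside each such $S$ infinitely often.

Suppose that, on this event, $\{\Delta_n\}$ is bounded and its limit set $S_0$ is not a cover. By (2.6) applied to $S_0$, some $S_0^{2\delta}$ is not a cover. Hence one of the above unions $S$ contains $S_0$ in its interior. Then $\Delta_n\in S$ eventually, a contradiction. □

Theorem 1.2 needs one more lemma. For $1<q<\infty$ and $0<\theta<1$, set
$$\mu_q(\theta)=\min_{t\in\mathbb R}\{\theta|t|^q+(1-\theta)|1-t|^q\}=\big(\theta^{-1/(q-1)}+(1-\theta)^{-1/(q-1)}\big)^{1-q},$$
$$\Gamma_q(\theta)=2^{1-2/p}\big(\theta(1-\theta)\big)^{-1/p}\mu_q(\theta)^{1/q}.$$

**LEMMA 2.7.** *Let $k$ be an integer with $1\le k<N$. Every cover contains a point $a$ with $|a|_q\ge N^{1/q-1/p}\Gamma_q(k/N)$.*

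PROOF. Put $\theta=k/N$ and $t=\frac12(N\theta(1-\theta))^{-1/2}$, and let $y_j=(2\theta-1)\Phi_t$ for all $j$. For a set $I$ of $k$ indices, let $g_j=\Phi_t$ if $j\in I$ and $g_j=-\Phi_t$ otherwise. Then
$$\|g-y\|^2=4t^2\{k(1-\theta)^2+(N-k)\theta^2\}=1.$$
So $\mathbb F(y)$ contains the vector $a^I$ equal to $t^{2/p}$ on $I$ and to $-t^{2/p}$ elsewhere. For any $\tau$, the average of $|a^I-\tau|_q^q$ over $I$ is at least $N(2t^{2/p})^q\mu_q(\theta)=N^{1-q/p}\Gamma_q(\theta)^q$. □

For $k=1$, the bound in Lemma 2.7 equals
$$2^{1-2/p}\Big(\frac N{N-1}\Big)^{1/p}\Big(1+(N-1)^{-1/(q-1)}\Big)^{-(q-1)/q}.\tag{2.7}$$

PROOF OF THEOREM 1.2. Part (ii) follows from Theorem 1.1(ii), (2.3) and (2.7) with $q=p$.

For part (i), let
$$\varepsilon_s=\sup\big\{|g(0)|/A-|\Pi_sg|^{2/p}:\ g\in\mathbb H,\ |\Pi_sg|\le2\big\}\ge0.$$
Then $\varepsilon_s\to0$, since otherwise Fact 1 would give a limit function violating (2.2).

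Fix $z\in\mathbb R^s$. To each $g\in\mathbb H$ with $u=|\Pi_sg-z|\le2$, attach the closed interval with center $g(0)/A$ and half-length $2^{1-2/p}u^{2/p}+\varepsilon_s$. For two such functions $g_1,g_2$, the definition of $\varepsilon_s$, applied to $(g_1-g_2)/2$, gives
$$\frac{|g_1(0)-g_2(0)|}A\le2\Big(\frac{u_1+u_2}2\Big)^{2/p}+2\varepsilon_s\le2^{1-2/p}\big(u_1^{2/p}+u_2^{2/p}\big)+2\varepsilon_s.$$
The intervals meet pairwise, so they have a common point $\tau_s(z)$. If there are no such intervals, put $\tau_s(z)=0$. Define
$$\hat f_n(x)=\psi_{\nu_k}(\hat v_k(x))\,\tau_{s_k}(z_k(x)),\qquad\nu_k\le n<\nu_{k+1}.$$
This definition does not involve $x_1,\dots,x_N$. By (2.5) and Lemma 2.5, $\limsup|\Delta_n|_p\le2^{1-2/p}$ almost surely, which is (1.3). □

## 3. Applications

### 3.1. Nonexistence of a smallest limit set

**THEOREM 3.1.** *Let $N\ge2$. Then $B_p$ is not a cover, and no cover has a translate inside every cover.*

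PROOF. For $y=(\Phi_{1/2},0,\dots,0)$, the set $\mathbb F(y)$ contains the points $(2^{-2/p},\pm1,0,\dots,0)$ and $(-2^{-2/p},0,\dots,0)$. By strict convexity, a translate of $B_p$ containing the first two is centered at their midpoint. The third point is at distance $2^{1-2/p}>1$ from that midpoint. So $B_p$ is not a cover.

For $w\in\mathbb R^N$, let $\sigma(w)=\max_{a\in B_p}w\cdot a$. Given a nonempty $\mathbb F(y)$, let $\tau\in\mathbb F(y)$ be the midpoint of a maximizer and a minimizer of $w\cdot a$ on it. By (2.3),
$$\mathbb F(y)-\tau\subseteq\{a\in2B_p:|w\cdot a|\le\sigma(w)\}.$$
The set on the right is therefore a cover. A cover having a translate inside every cover would thus be no wider than $B_p$ in any direction. It also contains a translate of $B_p$, so it would equal that translate. This contradicts the first assertion. □

### 3.2. Optimal constants for the $\ell^q$ norms

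Let $R_N(q)$ be the least $r$ for which some estimator satisfies $\limsup|\Delta_n|_q\le r$ a.s. for every $f\in\Sigma$. By Theorem 1.1,
$$R_N(q)=\sup_{y:\,\mathbb F(y)\ne\emptyset}\ \min_\tau\ \max_{a\in\mathbb F(y)}|a-\tau|_q.\tag{3.1}$$
Moreover, every estimator has $\limsup|\Delta_n|_q\ge R_N(q)$ a.s. for generic $f$. Put $q_*=1+p/2=2+d/(2\beta)$ and, for $1<q<p$,
$$c(q)=\max_{s\ge0}\frac{(\cosh s)^{2/p-1/q}}{\big(\cosh\frac s{q-1}\big)^{1-1/q}}.$$

**THEOREM 3.2.** (i) *If $1\le q\le q_*$, then $R_N(q)=N^{1/q-1/p}$ for every $N$.*

(ii) *If $q_*<q<p$, then $c(q)>1$ and $R_N(q)\le c(q)N^{1/q-1/p}$. The ratio of the two sides tends to one as $N\to\infty$.*

(iii) *If $p\le q<\infty$, then $R_N(q)\le2^{1-2/p}$, and $R_N(q)\to2^{1-2/p}$ as $N\to\infty$.*

(iv) *$R_N(\infty)=1$ for every $N$.*

PROOF. Part (iv) follows from (2.3), and part (iii) from (1.3) and (2.7). Now let $1<q<p$.

*Step 1.* Substituting $\theta=1/(1+e^{2s})$ gives
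$$q\log\Gamma_q(\theta)=\Big(\frac{2q}p-1\Big)\log\cosh s-(q-1)\log\cosh\frac s{q-1}.\tag{3.2}$$
This is even in $s$ and tends to $-\infty$ as $s\to\infty$. Hence $c(q)=\max_\theta\Gamma_q(\theta)$. Lemma 2.7, with $k/N$ tending to a maximizer, gives $\liminf_NN^{1/p-1/q}R_N(q)\ge c(q)$.

*Step 2.* We prove that $R_N(q)\le c(q)N^{1/q-1/p}$. Put $\lambda=q/p<1$, and let
$$\ell(v)=N^{-\lambda}(1-\lambda+\lambda Nv)$$
be the tangent to $v^\lambda$ at $1/N$. Thus $v^\lambda\le\ell(v)$ for $v\ge0$.

Fix $y$ with $\mathbb F(y)\ne\emptyset$, and fix $j$. Let $g_1,g_2\in\mathbb H$ have $u_i=\|g_i-y_j\|<\infty$, and put $w_i=\ell(u_i^2)^{1/q}>0$. Choose $\theta$ with $\theta w_1^{q-1}=(1-\theta)w_2^{q-1}$. The minimum defining $\mu_q(\theta)$ is then attained at $t=w_1/(w_1+w_2)$. By (2.2) and the Schwarz inequality,
$$\begin{aligned}\Big|\frac{g_1(0)-g_2(0)}A\Big|^q&\le2^{q-2\lambda}(u_1+u_2)^{2\lambda}\le2^{q-2\lambda}\Big(\frac{\theta u_1^2+(1-\theta)u_2^2}{\theta(1-\theta)}\Big)^\lambda\\&\le2^{q-2\lambda}\,\frac{\theta w_1^q+(1-\theta)w_2^q}{(\theta(1-\theta))^\lambda}=\Gamma_q(\theta)^q(w_1+w_2)^q.\end{aligned}$$
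So the closed intervals with center $g(0)/A$ and half-length $c(q)\,\ell(\|g-y_j\|^2)^{1/q}$ meet pairwise. Let $\tau_j$ be a common point. If $g\in\mathbb H^N$ represents $a\in\mathbb F(y)$, then
$$|a-\tau|_q^q\le c(q)^q\sum_j\ell(\|g_j-y_j\|^2)\le c(q)^qN^{1-\lambda}.$$
The bound follows from (3.1).

*Step 3.* The second derivative of (3.2) at $s=0$ is $2q/p-q/(q-1)$. It is positive exactly when $q>q_*$, and then $c(q)>1$. This completes (ii).

For $q=q_*$, the derivative of (3.2) is $(2/p)\tanh s-\tanh(2s/p)$. By concavity of $\tanh$, this is nonpositive for $s\ge0$, so $c(q_*)=1$. Step 2 and the inequality $|a|_q\le N^{1/q-1/q_*}|a|_{q_*}$ give the upper bound in (i). The lower bound holds because $\mathbb F(0)$ contains both points $\pm N^{-1/p}(1,\dots,1)$. □

REMARK 3.1. For $q\le q_*$, the observation $y=0$ is least favorable in (3.1). For $q_*<q<\infty$ and large $N$, the asymmetric observations of Lemma 2.7 are strictly worse. When $q\ge p$, the limiting constant already comes from the case $k=1$, in which one point differs from the others and the estimator cannot tell which.

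### 3.3. Linear estimators

Call an estimator *linear* if $T_{n,j}=\sum_{i\le n}K_{n,j}(X_i)$ for some Borel functions $K_{n,j}$. No integrability and no regularity in $n$ are required. The class contains all kernel estimators with nonrandom kernels and bandwidths, which may depend on both $n$ and $j$.

**THEOREM 3.3.** *Let $1\le q<\infty$. For any linear estimator and for generic $f\in\Sigma$,*
$$\limsup_{n\to\infty}|\Delta_n|_q\ge\tfrac12N^{(1-2/p)/q}\quad\text{a.s.}$$

For $2<q<\infty$ we have $(1-2/p)/q>\max(1/q-1/p,0)$. By Theorem 3.2, the ratio of this bound to $R_N(q)$ grows like a positive power of $N$. In particular, no linear estimator satisfies (1.3) with a constant independent of $N$.

The proof uses a bound on concentration functions.

**FACT 5** [Esseen (1968)]. *There is a universal constant $C$ such that, for i.i.d. real random variables $\xi_1,\xi_2,\dots$,*
$$\sup_aP\Big(a\le\sum_{i\le n}\xi_i\le a+1\Big)\le C\big\{nE\min((\xi_1-\xi_2)^2,1)\big\}^{-1/2}.$$

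PROOF OF THEOREM 3.3. Put $t=N^{-1/q}$, and fix $0<r<\frac12t^{2/p-1}$. We show that, for every $l$, the open set
$$\{f\in\Sigma:P_f(|\Delta_n|_q>r\text{ for some }n\ge l)>1/3\}\tag{3.3}$$
is dense. On the intersection of these sets, the event $\{|\Delta_n|_q>r\text{ i.o.}\}$ has probability at least $1/3$. By the Hewitt–Savage zero–one law, it has probability one. The theorem then follows by letting $r$ increase along a sequence.

Suppose that a nonempty open set $U$ is disjoint from (3.3). Choose a flat $f_*\in U$, and use the notation of Section 2.2.

*Step 1.* Put $\xi_{k,j}=K_{n_k,j}/\psi_{n_k}(v_j)$. Under $f_*$, for large $k$, the sum $\sum_{i\le n_k}\xi_{k,j}(X_i)$ lies in a nonrandom interval of length $2r$ with probability at least $2/3$. By Fact 5 and Fubini's theorem, there are constants $c_{k,j}$ such that $\zeta_{k,j}=\xi_{k,j}-c_{k,j}$ satisfies
$$n_k\int\min(\zeta_{k,j}^2,1)f_*\le C.\tag{3.4}$$
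Let $\bar\zeta_{k,j}=\zeta_{k,j}\mathbf 1(|\zeta_{k,j}|\le1)$. For a vector of atoms $G$, define
$$M_k(G)=\Big(n_k\int\bar\zeta_{k,j}\,b_k^G\Big)_j\in\mathbb R^N.$$
This is linear in $G$.

Fix $G$ and write $b=b_k^G$, so that $|b|\le o(1)f_*$. Let $(X_i^+,X_i^-)$ be independent copies of a maximal coupling of the densities $f_*+b$ and $f_*-b$. On the event $X_i^+\ne X_i^-$, the two variables have subprobability densities $2b_+$ and $2b_-$.

By (3.4), the probability that some unequal pair with $i\le n_k$ meets $\{|\zeta_{k,j}|>1\}$ is at most $2n_k\int_{|\zeta_{k,j}|>1}|b|=o(1)$. Also, $\bar\zeta_{k,j}(X_i^+)-\bar\zeta_{k,j}(X_i^-)$ has mean $2\int\bar\zeta_{k,j}b$ and second moment at most $4\int\bar\zeta_{k,j}^2|b|=o(1/n_k)$. Hence, for any integers $\ell_k\le n_k$,
$$\sum_{i\le\ell_k}\big\{\xi_{k,j}(X_i^+)-\xi_{k,j}(X_i^-)\big\}=\frac{2\ell_k}{n_k}M_k(G)_j+o_P(1).\tag{3.5}$$

*Step 2.* Apply Lemma 2.3(ii) with $N=1$ to the points $\pm1\in\mathbb F(0)$, take half the difference of the two corresponding atoms, and dilate. Since $t^{2/p}>2tr$, this yields an atom $W$ with
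$$[W]<1,\qquad\|W\|<t,\qquad a:=W(0)/A>2tr.$$

For $\sigma\in\{-1,1\}^N$, let $G=\sigma W=(\sigma_jW)_j$. By Lemma 2.4, both densities $f_*\pm b_k^G$ belong to $U$ for large $k$. Under the coupling, the two normalized errors at time $n_k$ both have norm at most $r$ with probability at least $1/3$. Their normalizing factors are $(1+o(1))\psi_{n_k}(v_j)$. Subtracting the errors and using (2.4) and (3.5), we obtain
$$|a\sigma-M_k(\sigma W)|_q\le r+o(1).$$

Let $W^{(j)}$ be the vector with $W$ in place $j$ and zero elsewhere. Multiply the $j$th coordinate above by $\sigma_j$ and average over $\sigma$. By linearity of $M_k$ and convexity of the norm,
$$\big|\big(a-M_k(W^{(j)})_j\big)_j\big|_q\le r+o(1).$$
So some $j=j(k)$ has $M_k(W^{(j)})_j\ge a-tr-o(1)$. Since $a>2tr$, there is a $\delta>0$ such that, for all large $k$,
$$M_k(W^{(j)}/t)_j\ge r+\delta.\tag{3.6}$$

*Step 3.* Take $G=W^{(j)}/t$ with $j=j(k)$. There are only $N$ such vectors, and each has $\|G\|<1$. For large $k$ the functions $f_*\pm b_k^G$ are densities, although they need not belong to $\Sigma$.

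Given $X_1,\dots,X_{n_{k-1}}$, the event $|\Delta_{n_k,j}|\le r$ under $f_*$ says that
$$V=\sum_{n_{k-1}<i\le n_k}\xi_{k,j}(X_i)$$
lies in a specified interval $I$ of length $2r$. By (3.5), (3.6) and $n_{k-1}/n_k\to0$, the coupled versions of $V$ under $f_*\pm b_k^G$ differ by more than $2r$ with probability tending to one. For large $k$, therefore, whatever $I$ is, one of these two densities gives $\{V\notin I\}$ probability at least $1/3$.

By (2.4), Lemma 2.1 applies with that density as $f_0$, with $f_1=f_*$ and with $\varepsilon=1/6$. For large $k$ it gives
$$P_{f_*}\big(|\Delta_{n_k}|_q>r\mid X_1,\dots,X_{n_{k-1}}\big)\ge\frac1{6k}.$$
By Fact 4, $|\Delta_n|_q>r$ infinitely often, $P_{f_*}$-almost surely. This contradicts $f_*\in U$. □

## 4. Conclusion

Over a Hölder ball, the joint constraint of Deheuvels and Mason determines the attainable limit sets of all estimators at finitely many points. Linear estimators cannot make full use of it.

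We have taken $\beta$ and $L$ as known, and $N$ has been fixed while $n\to\infty$. Two finite-dimensional questions remain open: the exact value of $R_N(q)$ for given $N\ge2$ and $q_*<q<\infty$, and a description of the covers that are minimal under inclusion.
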